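# THE ROLE OF THE DIMENSION AND THE NORM IN THE CONVERGENCE OF NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m(x)=E(Y|X=x)$, $x\in R^d$, be estimated from an iid. sample by $m_n(x)=\sum_i v_{ni}Y_{R_i}$, where $X_{R_i}$ is the $i$-th nearest neighbor of $x$ and $(v_{n1},\cdots,v_{nn})$ is a nonrandom probability vector, not necessarily monotone. We show that universal consistency depends on the dimension and on the norm. There are weights for which $m_n(X)\to m(X)$, a. s., whenever $d=1$ and $E|Y|^p<\infty$ for some $p>1$, while for each norm in dimension $d\geqslant 2$ some noiseless 0–1 response gives $m_n(X)\to 1-m(X)$, a. s. For $d\geqslant 3$ we find a necessary and sufficient condition for convergence in probability to hold for all bounded $Y$ and all norms. This condition is not necessary if only polyhedral norms are admitted.

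## § 1. The main results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\cdots$ be independent copies of an $R^d\times R^1$-valued vector with $E|Y|<\infty$. Write $\mu$ for the law of $X$ and $m(x)=E(Y|X=x)$. Fix a norm $\|\cdot\|$, and list the first $n$ observations as $X_{R_1},\cdots,X_{R_n}$ in order of distance from $x$, the smaller index going first in a tie. An *array* is a system of nonrandom weights $v_{ni}\geqslant0$ with $\sum_{i=1}^n v_{ni}=1$. It defines the estimate

$$m_n(x)=\sum_{i=1}^n v_{ni}Y_{R_i}.$$

Call the array *consistent* for the norm if $m_n(X)\to m(X)$ in probability for every distribution with bounded $Y$. Let $\mathcal C_d$ be the class of arrays consistent for every norm on $R^d$. Since a norm on $R^d$ extends to $R^{d+1}$, these classes decrease with $d$.

Stone [2] showed that nonincreasing weights are consistent if

$$\max_i v_{ni}\to0,\qquad \sum_{i>\varepsilon n}v_{ni}\to0\quad\text{for each }\varepsilon>0. \tag{1}$$

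For bounded $Y$, Devroye [3] obtained a. s. convergence with a bound $v_{ni}=O(1/k)$ in place of monotonicity, and Chen [1] weakened this bound. For arrays, Chen's hypotheses are that, for some $k=k_n$,

$$k/n\to0,\quad k/\log n\to\infty,\quad \sum_{i\leqslant k}v_{ni}^2=o(1/\log n),\quad \sum_{i>k}v_{ni}\to0, \tag{2}$$

$$\lim_{\varepsilon\to0}\ \sup_n\ \max\Big\{\sum_{i\in I}v_{ni}:\ \#I\leqslant\varepsilon k\Big\}=0. \tag{3}$$

On necessary conditions see [4], [5]. Neither $d$ nor the norm appears in (1)—(3). We ask whether they begin to matter once (3) is dropped.

**Theorem 1.** *There is an array satisfying (2) with the following properties.*

(a) *If $d=1$, $p>1$ and $E|Y|^p<\infty$, then $m_n(X)\to m(X)$, a. s., and $\int|m_n-m|^p\,d\mu\to0$ both a. s. and in mean.*

(b) *For every $d\geqslant2$ and every norm on $R^d$ there is a distribution with $X$ bounded and $Y=m(X)\in\{0,1\}$ such that $m_n(X)\to1-m(X)$, a. s.*

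Thus a rule that is strongly universally consistent on the line can be, in the limit, always wrong in the plane.

From dimension three on, the classes $\mathcal C_d$ can be identified. Let $\beta_{ni}$ be the beta density with parameters $i$ and $n-i+1$, and put $b_n=\sum_i v_{ni}\beta_{ni}$. Denoting Lebesgue measure by $|B|$, call a Borel set $B\subset(0,1)$ *$\varepsilon$-thin* if $|B\cap(0,t)|\leqslant\varepsilon t$ for all $t>0$. The condition that replaces (3) is

$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup\Big\{\int_B b_n(u)\,du:\ B\text{ is }\varepsilon\text{-thin}\Big\}=0. \tag{4}$$

It differs from (3) in that the weights are first smoothed, and the exceptional set must be small on every scale.

**Theorem 2.** *An array satisfying (1) and (4) is consistent for every norm on every $R^d$. Conversely, there is a norm on $R^3$, as close to the Euclidean norm as we please, such that every array consistent for it satisfies (1) and (4).*

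**Theorem 3.** *There is an array that violates (4) and is consistent for every polyhedral norm on every $R^d$.*

In particular, consistency on $R^3$ depends on the norm, and

$$\mathcal C_1\supsetneq\mathcal C_2\supset\mathcal C_3=\mathcal C_4=\cdots=\{\text{arrays satisfying (1) and (4)}\}.$$

To our knowledge, no dependence on the dimension or the norm was known for rank weights. The ordinary $k$-nearest neighbor rule does depend on the choice of a general metric (Pestov [6]), but it is consistent in all finite-dimensional normed spaces.

**Remark 1.** Theorems 2 and 3 concern convergence in probability. We do not decide whether $\mathcal C_2=\mathcal C_3$, nor whether (4) is necessary for the Euclidean norm when $d\geqslant2$.

**Remark 2.** Several devices below have precedents. Lemma 3 sorts Calderón–Zygmund intervals by length, as in [7]. Lemma 5 exploits the freedom of convex bodies in $R^3$, which Naszódi and Taschuk [8] used to obtain homothets of infinite VC dimension. The cones of § 6 are Stone's [2]. An $L^2$ bound is used in place of Stone's domination condition by Györfi, Pestov, Walk and Weiss [9], for equal weights in metric spaces.

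## § 2. First part of the proof of Theorem 1

Fix $x$. Let $F$ be the distribution function of $D=\|X-x\|$, and let $V$ be an independent uniform variable on $(0,1)$. Then

$$U_x=F(D-)+V\,(F(D)-F(D-))$$

is uniform on $(0,1)$. Attach such variables $V_l$, $U_l$ to each observation.

**Lemma 1.** *For fixed $n$ and $x$, the sequence $(X_{R_i},Y_{R_i})_{i\leqslant n}$ has the same law as the sample arranged by increasing $U_l$. Consequently, for bounded $f$,*

$$E\sum_i v_{ni}f(X_{R_i},Y_{R_i})=E[b_n(U_x)f(X,Y)]. \tag{5}$$

*Proof.* Arranging by $U_l$ is a. s. the same as arranging by distance, with ties decided by $V_l$. Renumbering the sample in the order of the $V_l$ does not change its law and turns this rule into the rule of indices. The $i$-th smallest $U_l$ has density $\beta_{ni}$, which gives (5).

We now define the array. For $s=1,2,\cdots$ put

$$q=3^s,\quad H=2^qq,\quad N_s=q(2H)^q,\quad T_1=1,\quad T_{s+1}=T_s/N_s,$$

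$$\ell_{sj}=H^jT_{s+1},\qquad t_{sj}=2^{j-1}q\,\ell_{sj},\qquad j=1,\cdots,q.$$

Then $2t_{sq}=T_s$, $\ell_{s1}\geqslant T_{s+1}$ and $2t_{s,j-1}\leqslant\ell_{sj}$. Hence

$$\text{the intervals }(\ell_{sj},\,2t_{sj}]\text{, for all }s\text{ and }j\text{, are pairwise disjoint.} \tag{6}$$

Cut $(t_{sj},2t_{sj}]$ into half-open intervals of length $\ell_{sj}$ and collect them into $2^{j-1}$ consecutive groups of $q$. Let $E_{sj}$ be the union of the middle intervals of the groups. Since $|E_{sj}|=t_{sj}/q$, the function

$$g_s=\sum_{j=1}^q t_{sj}^{-1}\,1_{E_{sj}}$$

is a probability density on $(0,T_s]$. Write it as a finite sum $\sum_b c_b1_{(0,u_b]}$ and put $G_s=\sum_b|c_b|$. Let $s(n)\uparrow\infty$ so slowly that $G_{s(n)}\leqslant\log n$ for large $n$, and set

$$v_{ni}=\int_{(i-1)/n}^{i/n}g_{s(n)}(u)\,du.$$

For large $n$ we have $v_{ni}\leqslant n^{-1}\log n$, and $v_{ni}=0$ for $i>k=\lceil nT_{s(n)}\rceil$. So $k\geqslant n/\log n$, and (2) holds. Define

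$$A_sf(x)=E[g_s(U_x)f(X)].$$

**Lemma 2.** *Let $d$ and the norm be arbitrary, and let $E|Y|^p<\infty$ with $p>1$. Then $\Delta_n=m_n-A_{s(n)}m$ tends to zero a. s. at each $x$, and $\int|\Delta_n|^p\,d\mu\to0$ a. s. and in mean.*

*Proof.* Note that $A_sm(x)=E[g_s(U_x)Y]$. Put $\tau=n^{1/8}$ and $Y'=Y1_{\{|Y|\leqslant\tau\}}$. Split $\Delta_n=\Delta_n'+\Delta_n''$ according to $Y=Y'+(Y-Y')$.

To find the law of $\Delta_n'(x)$ we may arrange the sample by the $U_l$. Let $F_n$ be their empirical distribution function. If $g_{s(n)}$ is replaced by $1_{(0,u]}$, the weighted sum of the $Y'_l$ differs from $n^{-1}\sum_lY_l'1_{\{U_l\leqslant u\}}$ by at most $\tau|F_n(u)-u|$. Apply Hoeffding's inequality [10] to these two means and sum over the $u_b$. For each $r\geqslant1$ and large $n$ this gives

$$\big(E|\Delta_n'(x)|^r\big)^{1/r}\leqslant C_rG_{s(n)}\tau n^{-1/2}\leqslant C_rn^{-3/8}\log n.$$

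With $r=\max(4,p)$ we get $\sum_n\sup_xE|\Delta_n'(x)|^r<\infty$, which proves all the assertions for $\Delta_n'$.

Next put $Z_n=n^{-1}\sum_l|Y_l|1_{\{|Y_l|>\tau\}}$. For large $n$,

$$\sup_x|\Delta_n''(x)|\leqslant(Z_n+EZ_n)\log n,\qquad Z_n\leqslant\tau^{1-p}\,n^{-1}\sum_l|Y_l|^p.$$

So the first bound tends to zero a. s. by the strong law. It also tends to zero in $L^p$, because the Marcinkiewicz–Zygmund inequality gives $\|Z_n-EZ_n\|_p\leqslant C_pn^{-\min(1/2,\,1-1/p)}\|Y\|_p$. The lemma follows.

**Lemma 3.** *If $d=1$, then for every $\mu$, every $f\in L^1(\mu)$ and every $\lambda>0$,*

$$\mu\{\sup_sA_s|f|>3\lambda\}\leqslant\frac{10}{\lambda}\int|f|\,d\mu.$$

*Proof.* Let $Q$ be the quantile function of $\mu$. Put $h=|f|\circ Q$ on $(0,1)$ and $h=0$ elsewhere. Fix $w\in(0,1)$ and $x=Q(w)$.

The event $U_x\leqslant u$ comprises an open interval $(x-r,x+r)$ and a common fraction of the atoms at $x\pm r$. Under $Q^{-1}$ the atoms become intervals adjoining the preimage of the open interval, and $h$ is constant on each of them. Hence there are closed intervals $I_u\ni w$, increasing in $u$, with

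$$|I_u|=u,\qquad E[\,|f(X)|;\ U_x\leqslant u\,]=\int_{I_u}h.$$

(When $r=0$, take subintervals of $Q^{-1}\{x\}$.) It follows that $E[\,|f(X)|;\ U_x\in E_{sj}]$ is the integral of $h$ over at most $2^j$ nonoverlapping closed intervals. Each has length at most $\ell_{sj}$ and lies in $[w-2t_{sj},w+2t_{sj}]$.

Let $O$ be the open set where the uncentered Hardy–Littlewood maximal function of $h$ exceeds $\lambda$. Then $|O|\leqslant2\|h\|_1/\lambda$, and $h$ has mean at most $\lambda$ on every closed interval not contained in $O$. Let $O^*$ be the union of the concentric triples of the components of $O$. Let $O_{sj}$ be the union of the components whose length belongs to $(\ell_{sj},2t_{sj}]$. By (6), the sets $O_{sj}$ are disjoint.

Suppose that $w\notin O^*$, and let $I$ be one of the $2^j$ intervals. If $I\not\subset O$, then $\int_Ih\leqslant\lambda\ell_{sj}$. The same bound holds if $I$ lies in a component of length at most $\ell_{sj}$, since the closure of a component is not contained in $O$. A component longer than $2t_{sj}$ cannot contain $I$, for its triple would contain $w$. In the remaining case $I\subset O_{sj}$. As $2^j\ell_{sj}=2t_{sj}/q$, we obtain

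$$\sup_sA_s|f|(x)\leqslant2\lambda+\Phi(w),\qquad \Phi(w)=\sum_{s,j}\frac1{t_{sj}}\int_{w-2t_{sj}}^{w+2t_{sj}}h\,1_{O_{sj}}.$$

By disjointness, $\int\Phi\leqslant4\|h\|_1$. Thus $|O^*|+|\{\Phi>\lambda\}|\leqslant10\|h\|_1/\lambda$, as required.

If $f$ is bounded and continuous, then $A_sf\to f$ on the support of $\mu$, because $T_s\to0$. Such functions are dense in $L^1(\mu)$, so Lemma 3 gives $A_sm\to m$, $\mu$-a. e. Interpolating between Lemma 3 and the trivial $L^\infty$ bound gives $\sup_sA_s|m|\in L^p(\mu)$. Hence $A_sm\to m$ in $L^p(\mu)$ as well. With Lemma 2 and Fubini's theorem, this proves (a).

## § 3. Second part of the proof of Theorem 1

Call a finite set $\Pi\subset R^d$ *generic* if, for each $z\in\Pi$, the distances from $z$ to the points of $\Pi$ are distinct. We then write $z(a)$ for the $a$-th nearest point of $\Pi$ to $z$, so that $z(1)=z$. Spheres are Lebesgue null sets. So any finite set can be made generic by a perturbation small enough to preserve all strict inequalities between distances.

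**Lemma 4.** *Let $\Pi_1,\Pi_2,\cdots$ be generic sets with at least two points each. Put $T_1=1$ and $T_{s+1}=T_s/\#\Pi_s$, and let $\xi_s$ be independent and uniform on $\Pi_s$. There are $\gamma_s>0$ such that $X=\sum_s\gamma_s\xi_s$ is bounded and determines its "digits" $\xi_s$, and such that for every $x=\sum_s\gamma_sz_s$ with $z_s\in\Pi_s$, every $s$ and every $a\leqslant\#\Pi_s$,*

$$\{(a-1)T_{s+1}<U_x\leqslant aT_{s+1}\}=\{\xi_1=z_1,\cdots,\xi_{s-1}=z_{s-1},\ \xi_s=z_s(a)\},\quad\text{a. s.} \tag{7}$$

*Proof.* Let $\delta_s$ be the least positive difference between two distances, zero included, from a common point of $\Pi_s$. Choose $\gamma_s$ decreasing so fast that the series is bounded and

$$\sum_{r>s}\gamma_r\operatorname{diam}\Pi_r<\gamma_s\delta_s/2\quad\text{for all }s.$$

If $X$ and $x$ share their first $s-1$ digits, then $\|X-x\|$ differs from $\gamma_s\|\xi_s-z_s\|$ by less than $\gamma_s\delta_s/2$. So the events on the right of (7) are strictly ordered by distance from $x$. By the same fact for smaller $s$, all other values of $X$ are farther away. Each of these events has probability $T_{s+1}$, and the lemma follows.

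Now let $d\geqslant2$. In a two-dimensional subspace choose a unit vector $e$ at which the restricted norm is differentiable, and $e'\neq0$ in the kernel of the derivative. Then

$$\|Le+w_1e+w_2e'\|=L+w_1+o(1)\quad\text{as }L\to\infty. \tag{8}$$

A *column* of a finite set is a maximal subset on which $w_1$ is constant.

Fix $s$, with $q$ and $H$ as in § 2. Start from $\Pi^0=\{e,2e,\cdots,qe\}$ and mark its middle point. Marks are inherited by translates. Given $\Pi^{j-1}$, let $S$ be the union of $H$ translates of it in the direction $e'$, whose mutual distances exceed $\operatorname{diam}\Pi^{j-1}$. Put

$$\Pi^j=S\cup(S+Le),$$

with $L$ large. By induction $\Pi^j$ has $2^jq$ columns of $H^j$ points each. The marked points form the middle columns of the consecutive groups of $q$ columns, a pattern that reads the same in both directions.

Take $L$ so large that, by (8), the following holds. Seen from any point of $\Pi^j$, the $2^{j-1}qH^j$ points of its own half come strictly first. The columns of the other half then follow strictly one after another. The later steps add only points at a distance greater than $\operatorname{diam}\Pi^j$ from a given copy of $\Pi^j$.

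Let $\Pi_s$ be a small generic perturbation of $\Pi^q$. It has $N_s$ points, of which the fraction $3^{-s}$ is marked. Comparison with the definition of $E_{sj}$ shows that

$$z(a)\text{ is marked for every }z\in\Pi_s\text{ whenever }((a-1)T_{s+1},aT_{s+1}]\subset\bigcup_jE_{sj}. \tag{9}$$

Take $X$ from Lemma 4. Since $\sum3^{-s}<\infty$, it has a. s. finitely many marked digits. Let $Y=m(X)\in\{0,1\}$ be the parity of their number.

Suppose that $x$ has no marked digit from the $s$-th on. By (7), $g_s(U_x)$ is a. s. a function of $\xi_1,\cdots,\xi_s$. By (7) and (9), it is positive only if $X$ has the same first $s-1$ digits as $x$ and a marked $s$-th digit. In that case $Y=1-m(x)$, unless a later digit of $X$ is marked. The later digits are independent of $g_s(U_x)$, so

$$|A_sm(x)-(1-m(x))|\leqslant\sum_{r>s}3^{-r}.$$

Thus $A_sm\to1-m$, $\mu$-a. e., and Lemma 2 gives (b). Theorem 1 is proved.

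## § 4. First part of the proof of Theorem 2

Assume (1) and (4), and let $|Y|\leqslant M$. Conditioning on the $X_l$ gives

$$E\Big(\sum_iv_{ni}(Y_{R_i}-m(X_{R_i}))\Big)^2\leqslant M^2\max_iv_{ni}\to0. \tag{10}$$

Put $\psi_x(u)=E(|m(X)-m(x)|\mid U_x=u)$. By (5),

$$E\sum_iv_{ni}|m(X_{R_i})-m(x)|=\int_0^1b_n\psi_x.$$

We use Besicovitch's differentiation theorem: for any norm on $R^d$ and $\mu$-a. e. $x$, the $\mu$-mean of $|m-m(x)|$ over a ball centered at $x$ tends to zero with the radius (see [11], §§ 2.8, 2.9). Fix such an $x$ in the support of $\mu$.

If $\mu\{x\}>0$, then $\psi_x$ vanishes near $0$. Otherwise $\int_0^t\psi_x$ is a convex combination of the integrals of $|m-m(x)|$ over an open and a closed ball. Their common radius tends to zero with $t$, and $t$ is the same combination of their masses. In both cases $\int_0^t\psi_x=o(t)$.

Given $\varepsilon,\eta>0$, the set $B=\{u<t_0:\psi_x(u)>\eta\}$ is therefore $\varepsilon$-thin for small $t_0$, and

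$$\int_0^1b_n\psi_x\leqslant\eta+2M\int_Bb_n+2M\int_{t_0}^1b_n.$$

By (1),

$$\int_0^1ub_n(u)\,du=\sum_i\frac{i\,v_{ni}}{n+1}\to0, \tag{11}$$

so the last term tends to zero. Letting $n\to\infty$ and then $\varepsilon,\eta\to0$, we get $\int b_n\psi_x\to0$ from (4). Together with (10) and bounded convergence, this proves consistency.

## § 5. Second part of the proof of Theorem 2

Condition (1) is necessary for any norm. If $X=0$ and $Y$ is a fair random sign, then $Em_n^2(0)=\sum_iv_{ni}^2$. If $X$ takes two values, $P(X=0)=\varepsilon/2$ and $Y=1_{\{X\neq0\}}$, then $m_n(0)\geqslant\sum_{i>\varepsilon n}v_{ni}$ with probability tending to one.

For (4) we need a norm that realizes prescribed rankings. A *scheme* on $\{1,\cdots,N\}$ consists of a set of marked indices and, for each unmarked $i$, a linear order $\prec_i$ on $\{1,\cdots,i-1\}$ in which every unmarked index precedes all smaller indices. For a vector $w$, let $|w|$ be the Euclidean norm.

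**Lemma 5.** *Let $0<\eta_0\leqslant1$. There is a norm on $R^3$ with $|w|\leqslant\|w\|\leqslant(1+\eta_0)|w|$ such that every scheme is realized by points $z_1,\cdots,z_N$ in the following sense. For each unmarked $i$, the distances $\|z_i-z_l\|$, $l<i$, increase strictly along $\prec_i$ and are smaller than those with $l>i$.*

*Proof.* There are countably many pairs consisting of a scheme and one of its unmarked indices. To each pair assign a vector $\theta=(\cos\alpha,\sin\alpha,0)$ with $0<\alpha<\pi/3$, and the double cone $\Omega$ of vectors making an angle less than $\omega$ with the line $R\theta$. Do this so that the cones are disjoint and $\tan(\omega/2)\leqslant\eta_0$. To each pair we shall attach a seminorm

$$\nu(w)=\max\,|a\langle\theta,w\rangle-\sigma w_3|,$$

the maximum being over finitely many $(a,\sigma)$ with $0\leqslant a\leqslant1$ and $0\leqslant\sigma\leqslant\tan(\omega/2)$. The norm will be the supremum of $|w|$ and all these seminorms.

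If $w$ makes the angle $\varphi$ with $R\theta$, then $\nu(w)\leqslant(\cos\varphi+\tan(\omega/2)\sin\varphi)|w|$. This is at most $(1+\eta_0)|w|$, and at most $|w|$ when $\varphi\geqslant\omega$. So the stated bounds hold, and $\|w\|=\max(|w|,\nu(w))$ on $\Omega$, however the other seminorms are chosen. We can therefore treat one scheme at a time.

Write $\theta_i,\alpha_i,\omega_i,\Omega_i,\nu_i$ for the objects belonging to the unmarked index $i$. Choose $0<\eta\leqslant\eta_0$ with $\eta\leqslant\tan(\omega_i/2)$ for all $i$, and put $\sigma_l=\eta l/(N+1)$. Define

$$z_l=r_l\theta_l\quad(l\text{ unmarked}),\qquad z_l=r_l(\sigma_l,0,1)\quad(l\text{ marked}).$$

The numbers $r_1,r_2,\cdots$ are chosen successively, each very large in terms of its predecessors. In particular we require $r_l\geqslant10\rho_l$, where $\rho_l=1+\sum_{c<l}|z_c|$. This already gives the assertion about $l>i$.

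Fix an unmarked $i$. For unmarked $l<i$ put $\phi_{il}=\langle\theta_i,z_l\rangle\in[r_l/2,r_l]$. These numbers increase with $l$, with gaps greater than $1$. For marked $l<i$, let $c$ be the first unmarked index that follows $l$ in $\prec_i$, and choose $\phi_{il}\in(\phi_{ic},\phi_{ic}+1)$. If there is no such $c$, choose $\phi_{il}\in(0,1)$. The choices can be made so that $\phi_{il}$ decreases strictly along $\prec_i$. By the definition of a scheme $c<l$, so $0<\phi_{il}\leqslant\rho_l$ for marked $l$.

Let $K_i$ be the piecewise linear function with nodes

$$K_i(0)=0,\qquad K_i(r_l)=\langle\theta_i,z_l\rangle-\phi_{il}=r_l\sigma_l\cos\alpha_i-\phi_{il}\quad(l<i\text{ marked}).$$

The piece ending at $r_l$ has slope $\sigma_l\cos\alpha_i+O(\rho_l/r_l)$, with an absolute constant. If the ratios $r_l/\rho_l$ are large enough in terms of $N$ and $\eta$, the slopes increase and lie in $(0,\eta)$, for all $i$ at once. Then $K_i\geqslant0$, and

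$$K_i(\zeta)=\max\,(\sigma\zeta-\kappa)$$

over finitely many pairs with $0\leqslant\sigma\leqslant\eta$ and $\kappa\geqslant0$, among which we include $(0,0)$. These pairs are fixed before $r_i$ is chosen.

Define $\nu_i$ by the pairs $(a,\sigma)=(1-\kappa/r_i,\ \sigma)$. Let $l<i$, and let $\zeta$ be the third coordinate of $z_l$. As $r_i\to\infty$, the vector $z_i-z_l$ enters $\Omega_i$, and

$$|z_i-z_l|=r_i-\langle\theta_i,z_l\rangle+o(1),\qquad \nu_i(z_i-z_l)=r_i-\langle\theta_i,z_l\rangle+K_i(\zeta)+o(1).$$

Hence $\|z_i-z_l\|=r_i-\phi_{il}+o(1)$, whether or not $l$ is marked. A large $r_i$ gives the required order, and the lemma is proved.

From now on $R^3$ carries this norm.

**Lemma 6.** *Let $q\geqslant4$, let $N$ be a multiple of $2q$, and let $I=\{a_1<a_2<\cdots\}$ be a set of integers with $rq\leqslant a_r\leqslant N/4$. There is a generic set of $N$ points, $N/q$ of them marked, in which at least $N/4$ points $z$ are "good", meaning that $z(a)$ is marked for every $a\in I$.*

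*Proof.* Mark the multiples of $q$ in $\{1,\cdots,N\}$. For each unmarked $i>N/2$, list $1,\cdots,i$ as follows. In place $a_r$ put the $r$-th largest marked index below $i$, which exists since $rq<i$. Fill the other places, from the start, with the unmarked indices in decreasing order. There are more than $N/4$ of them, so no gap is left. Put the unused marked indices last.

The index in place $a_r$ is exceeded by at most $r(q-1)$ unmarked indices of the list, and is preceded by the $a_r-r\geqslant r(q-1)$ largest ones. So the list begins with $i$, and the rest of it is an admissible order $\prec_i$. For unmarked $i\leqslant N/2$ use the decreasing order. Apply Lemma 5 and make a small generic perturbation. The points $z_i$ with $i>N/2$ unmarked are good, which proves the lemma.

Suppose now that (1) holds and (4) fails. Then there is $\delta>0$ such that, for every $\varepsilon$ and infinitely many $n$, some $\varepsilon$-thin set has $b_n$-mass greater than $2\delta$.

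We choose the sets $\Pi_s$ of Lemma 4 inductively. Suppose that $\Pi_1,\cdots,\Pi_{s-1}$, and hence $T_s$, are given. Put $q=2^{s+3}$. By (11) there are $n_s>n_{s-1}$, $t_0>0$ and a $1/(2q)$-thin set $B\subset(t_0,T_s/5)$ with $\int_Bb_{n_s}>\delta$. For a large multiple $N$ of $2q$, approximate $B$ in measure by a set

$$B'=\bigcup_{a\in I}\big((a-1)T_s/N,\ aT_s/N\big]\subset(t_0,T_s/4],$$

so closely that $\int_{B'}b_{n_s}>\delta$ and $|B'\setminus B|\leqslant t_0/(2q)$. Then $B'$ is $1/q$-thin, so $rq\leqslant a_r\leqslant N/4$. Let $\Pi_s$ be the set supplied by Lemma 6.

Take $X$ from Lemma 4. Let $Y=m(X)$ be $1$ if some digit of $X$ is marked and $0$ otherwise. Then $P(Y=1)\leqslant\sum_s2^{-s-3}=1/8$. If the $s$-th digit of $x$ is good, (5) and (7) give

$$Em_{n_s}(x)=E[b_{n_s}(U_x)Y]\geqslant\int_{B'}b_{n_s}>\delta.$$

The set of such $x$ with $m(x)=0$ has $\mu$-measure at least $1/4-1/8$. Therefore $E|m_{n_s}(X)-m(X)|\geqslant\delta/8$ for all $s$. Since $m_n$ is bounded, the array is not consistent. Theorem 2 is proved.

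## § 6. Proof of Theorem 3

For large $n$, let $q$ be the largest power of $2$ with $2^{q^2}\leqslant n^{1/4}$, and let $k_0$ be the power of $2$ in $(\sqrt n/2,\sqrt n\,]$. Put

$$J=q^2,\qquad k_j=2^jk_0,\qquad l_j=k_j/q,$$

$$v_{ni}=\frac1{Jl_j}\quad\text{for }k_j<i\leqslant k_j+l_j,\quad j=1,\cdots,J,$$

with all other weights zero. For small $n$ the weights are arbitrary. Then (1) holds, and only ranks below $2n^{3/4}$ receive weight.

The set $B=\bigcup_j\big((k_j-l_j)/n,\ (k_j+2l_j)/n\big)$ is $12/q$-thin. The density $\beta_{ni}$ has mean $i/(n+1)$ and variance at most $i/n^2$, while $l_j^2/k_j\geqslant k_0/q^2\to\infty$. By Chebyshev's inequality $\int_Bb_n\to1$, so (4) fails.

**Lemma 7.** *Let the norm be polyhedral and $n$ large. Take $n+1$ labelled points, repetitions allowed. Let each point $x$ rank the other $n$ by nondecreasing distance, giving $y$ the rank $r(x,y)$. Put $c(y)=\sum v_{n,r(x,y)}$, summed over the $x$ at positive distance from $y$. Then*

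$$\sum_yc(y)^2\leqslant C(n+1),$$

*where $C$ depends only on the norm.*

*Proof.* Divide $R^d\setminus\{0\}$ into finitely many cones $\Gamma$ with two properties. On $\Gamma$ the norm equals a linear functional $\lambda$ that satisfies $|\lambda(w)|\leqslant\|w\|$ everywhere. Any two unit vectors of $\Gamma$ are within $1/4$ of each other. Then

$$\|w-w'\|\leqslant\|w\|-\tfrac34\|w'\|\qquad(w,w'\in\Gamma,\ \|w'\|\leqslant\|w\|). \tag{12}$$

It suffices to treat the terms with $x-y$ in one cone $\Gamma$.

Call $(x,y)$ a *$j$-pair* if $x-y\in\Gamma$ and $k_j<r(x,y)\leqslant k_j+l_j$, and give it mass $1/l_j$. For fixed $x$ and $j$ the $j$-pairs have total mass at most $1$. Let $\rho_j(y)$ be the total mass of the $j$-pairs ending in $y$. We must show that

$$\sum_y\Big(\sum_j\rho_j(y)\Big)^2=O(nJ^2). \tag{13}$$

By (12), if $x,x'\in y+\Gamma$ are different labels and $\|x'-y\|\leqslant\|x-y\|$, then $r(x,x')<r(x,y)$. Applying this to the farthest $x$ for which $(x,y)$ is a $j$-pair gives $\rho_j\leqslant2q$. So the diagonal terms of (13) add up to at most $2qJ(n+1)$.

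It remains to sum $1/(l_jl_{j'})$ over all $j$-pairs $(x,y)$ and $j'$-pairs $(x',y)$ with $j'<j$. Every term falls under one of three cases.

1. $\|x-y\|\leqslant\|x'-y\|$. Then $r(x',x)<2k_{j'}$, so given $(x',y)$ there are at most $2k_{j'}$ choices of $x$. These terms contribute at most
$$(n+1)\sum_{j'<j}2k_{j'}/l_j\leqslant2qJ(n+1).$$

2. $k_j<r(x,x')<r(x,y)$. Given $x$ and $j$, there are at most $l_j$ choices of $x'$. These terms contribute at most $J^2(n+1)$.

3. $r(x,x')\leqslant k_j$. Fix $x$ and $j$. Let $S'$ be the set of the first $k_j$ neighbors of $x$, and let $S$ be the set of $y$ for which $(x,y)$ is a $j$-pair. Thus $\#S\leqslant l_j$. We claim that the $j'$-pairs in $S'\times S$, for all $j'$ together, have mass at most
$$k_j(4+\log_2J). \tag{14}$$
Granting this, the terms of this case contribute at most $qJ(4+\log_2J)(n+1)$. Since $J=q^2$, (13) follows.

To prove (14), let $R$ be the distance from $x$ to its $k_j$-th neighbor, and put $h(z)=\lambda(z-x)+R$. Then $h\geqslant0$ on $S'$, while $h(y)=R-\|x-y\|\leqslant0$ on $S$. For the pairs in question,

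$$\|x'-y\|=h(x')+|h(y)|.$$

Call such a pair *deep* if $h(x')\leqslant|h(y)|/2$, and *shallow* otherwise.

If $(x',y)$ and $(x'',y)$ are deep, (12) gives $\|x'-x''\|\leqslant\frac34|h(y)|$, which is less than the distance of either point from $y$. So if $y$ belongs to $K$ deep pairs, each of them has $r(x',y)\geqslant K$. The mass of a pair is at most $2q/r(x',y)$. Hence the deep pairs have total mass at most $2q\,\#S\leqslant2k_j$.

For the shallow pairs, let $\tau(x')$ be the number of other points at distance less than $h(x')$ from $x'$. Every $j'$-pair under discussion has $\tau(x')<r(x',y)\leqslant2k_{j'}$. If $(x',y)$ and $(x'',y)$ are shallow and $h(x'')\leqslant h(x')$, then by (12)

$$\|x'-x''\|\leqslant h(x')-\tfrac34h(x'')+\tfrac14|h(y)|<h(x').$$

So, for each integer $K$, a given $y$ belongs to at most $K$ shallow pairs with $\tau(x')<K$.

Take $K=k_{j'}/J$. The shallow $j'$-pairs with $\tau(x')<k_{j'}/J$ then have mass at most $q/J$ for each $y$ and $j'$, and at most $q\,\#S\leqslant k_j$ in all. The other shallow pairs satisfy $\tau(x')/2<k_{j'}\leqslant J\tau(x')$. For each $x'$ this leaves at most $1+\log_2J$ values of $j'$, so their mass is at most $k_j(1+\log_2J)$. Adding the three bounds gives (14), and the lemma is proved.

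Finally, let $Y$ be bounded. As in Lemma 1, we may decide ties by independent uniform variables, so that $X,X_1,\cdots,X_n$ play symmetric roles. Lemma 7 and the Cauchy–Schwarz inequality give, for $f\in L^2(\mu)$,

$$E\sum_iv_{ni}|f(X_{R_i})|\,1_{\{X_{R_i}\neq X\}}=\frac1{n+1}E\sum_yc(y)|f(y)|\leqslant\sqrt C\,\|f\|_2.$$

Hence, for $f$ continuous with compact support,

$$E\sum_iv_{ni}|m(X_{R_i})-m(X)|\leqslant(\sqrt C+1)\|m-f\|_2+E\sum_iv_{ni}|f(X_{R_i})-f(X)|.$$

The last term tends to zero, because $X$ lies a. s. in the support of $\mu$ and only $o(n)$ nearest neighbors are used. The first term can be made arbitrarily small by the choice of $f$. Together with (10), this proves Theorem 3.
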